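\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\theoremstyle{plain}
\newtheorem{theo}{Theorem}
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{coro}[theo]{Corollary}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\prob}{\mathrm{prob}}
\newcommand{\E}{\mathrm{E}}

\begin{document}
\title{Nearly Identical Independent Distributions on an AND-OR Tree of Height at Least 3}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tarsi (1983) proved that a balanced AND-OR tree with an independent and identical
distribution (IID) on its leaves has an optimal algorithm that is depth-first and
directional. At height 2, the conclusion is known to hold for every independent
distribution (ID). We ask what remains of it at greater heights when the leaf
probabilities are almost, but not exactly, equal. Throughout, each probe costs 1 and
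no leaf probability is 0 or 1.

We determine all the optimal algorithms for an IID on a balanced tree. They are the
algorithms that obey a simple rule, which does not involve the probability.
Sufficiently near an IID, optimal algorithms still obey the rule, but from height 3 on
they may all be non-depth-first and non-directional. Our method applies to trees of any
shape and gives the converse of the height 2 theorem.

We then measure the instability in two ways. On a complete binary tree with $n\geq 64$
leaves, moving the probabilities by at most $n^{-1/8}$ from the golden-ratio IID can
make every depth-first algorithm lose a factor $n^{c}$, where $c>0$ is a small
constant. On complete $k$-ary trees of any fixed height at least 3, with $k$ part of the
input, comparing the exact optimal cost with a given number is PSPACE-complete, even if
all the probabilities are within $2^{-n}$ of a fixed rational number.

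\vspace{\baselineskip}

MSC[2020] 68T20; 68W40; 68Q17
\end{abstract}

\section{Introduction}

An algorithm on an AND-OR tree probes leaves one at a time until it knows the value of
the root. It is \emph{depth-first} if it never leaves a subtree before it knows the
value of that subtree. It is \emph{directional} \cite{Pe80} if its probes always
respect one fixed linear order of the leaves. Its \emph{cost} is the expected number of
probes, and it is \emph{optimal} if no algorithm has smaller cost.

In an \emph{independent distribution} (ID), each leaf $x$ takes value 0 with its own
probability $p_x$, independently of the other leaves. We always assume $0<p_x<1$. An ID
in which all the $p_x$ agree is an IID. A tree is \emph{balanced} if any two nodes of
the same depth have the same number of children.

Two theorems guarantee an optimal algorithm that is depth-first and directional. That
of Tarsi \cite{Ta83} allows any height, but requires a balanced tree and an IID. That
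of Shigemizu, Suzuki and Usami \cite{SSU18} allows any ID and any branching, but
requires height at most 2. For the latter case, see also Boros and \"Unl\"uyurt
\cite{BU00} and Greiner et al.\ \cite{GHJM06}.

The negative results in this line are particular examples. Tarsi gave an unbalanced
tree of height 4 on which no depth-first algorithm is optimal. Suzuki \cite{Su17} gave
such an example on the complete binary tree of height 3, with half of the probabilities
near $1/2$ and the others near 1. Greiner et al.\ constructed special trees on which
depth-first algorithms, or directional ones, lose a polynomial factor. The paper
\cite{SSU18} ends by asking for a class of IDs, larger than the IIDs, for which
Tarsi's conclusion holds on complete binary trees of height at least 3.

In this paper, we ask whether Tarsi's theorem is stable. \emph{What do the optimal
algorithms look like when the distribution is very close to an IID?} A small
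perturbation can only choose among the algorithms that were already optimal. So we need
to know all of those, whereas Tarsi's theorem exhibits one. Our answers are as follows.

\begin{enumerate}
\item For an IID on a balanced tree, the optimal algorithms are exactly the
\emph{semi-depth-first} ones of Definition~\ref{defi:semi}. Sufficiently near the IID,
every optimal algorithm is still semi-depth-first. The same holds on any tree for an ID
under which all the leaves have equal influence (Theorem~\ref{theo:class}).
\item If the height is at least 3, each of these distributions is a limit of IDs for
which no optimal algorithm is depth-first or directional
(Theorem~\ref{theo:unstable}). It follows that the trees of height at most 2 are the
only trees for which the conclusion of \cite{SSU18} holds
(Corollary~\ref{coro:converse}).
\item On complete binary trees, a polynomially small perturbation of the golden-ratio
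IID can cost depth-first algorithms a polynomial factor (Theorem~\ref{theo:gap}).
\item On complete trees of fixed height at least 3 and unbounded branching, deciding
whether the optimal cost is at most a given number is PSPACE-complete, even
exponentially close to a fixed rational IID (Theorem~\ref{theo:pspace}).
\end{enumerate}

Table~\ref{table:1} places the first two answers among the known results.

\begin{table}[ht]
\begin{center}
\begin{tabular}{|l||l|l|}
\hline
 & IID & all IDs near an IID\\
\hline\hline
height $\leq 2$, depth-first and directional & Yes \cite{Ta83} & Yes \cite{SSU18}\\
\hline
height $\geq 3$, depth-first or directional & Yes \cite{Ta83} &
No (Theorem~\ref{theo:unstable})\\
\hline
any height, semi-depth-first & Yes \cite{Ta83} & Yes (Theorem~\ref{theo:class})\\
\hline
\end{tabular}
\end{center}
\caption{Does a balanced tree have an optimal algorithm of the given type?}
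\label{table:1}
\end{table}

The complexity of optimal evaluation on general trees is an old question
\cite{GHJM06,HKLW22}. The point of the fourth answer is where the hardness occurs: on
Tarsi's own trees, next to distributions for which the problem is trivial.

Our starting point is the inequality of O'Donnell, Saks, Schramm and Servedio
\cite{OSSS05}. They gave a sufficient condition for equality that covers depth-first
directional evaluation, so Tarsi's theorem can be read off from their work. We find the
exact condition for equality on an AND-OR tree. Then we show that a perturbation can
break the tie among the semi-depth-first algorithms according to \emph{any} linear
objective in the probabilities of probing the leaves. The second and fourth answers
come from two choices of this objective.

Section~\ref{section:preliminaries} contains the definitions, and
section~\ref{section:results} the theorems and their proofs. In
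section~\ref{section:summary}, we compare heights 2 and 3 and list some open questions.

\section{Preliminaries} \label{section:preliminaries}

Let $T$ be a tree with $n\geq 2$ leaves. Internal nodes are called gates. Every gate
has at least two children, and the labels AND and OR alternate along every path. Any
AND-OR tree can be brought into this form by contracting edges, and height is measured
after doing so. The root may have either label. By \emph{duality} we mean exchanging
AND with OR and 0 with 1. We write $T_v$ for the subtree with root $v$. A balanced tree
in which every gate has $k$ children is a \emph{complete $k$-ary tree}.

A \emph{state} is a partial assignment to the leaves. In a given state, a node is
\emph{determined} if all total extensions give it the same value. A node is
\emph{open} if neither it nor any of its ancestors is determined. A leaf is
\emph{pivotal} in a total assignment if changing its value changes the value of the
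root.

The \emph{neutral} value for a child of an OR-gate is 0, and for a child of an AND-gate
it is 1. A determined child of an open gate has the neutral value. So, given some paths
from the root consisting of open nodes, we can extend the state in such a way that all
the nodes hanging off the paths are neutral. In particular, an unprobed leaf is open if
and only if it is pivotal in some extension of the state.

An \emph{algorithm} is a deterministic decision tree that probes only open leaves and
stops when the root is determined. Probing any other leaf is wasteful, so this
convention excludes no optimal algorithm. On each assignment, an algorithm must probe
every pivotal leaf.

\begin{defi} \label{defi:semi}
A gate is \emph{pending} if it is open and has a determined child. A probe of an open
leaf $x$ is \emph{legal} if, for every pending gate $g$, the lowest common ancestor of
$g$ and $x$ has the same label as $g$. An algorithm is \emph{semi-depth-first} if all
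its probes are legal.
\end{defi}

A depth-first algorithm probes under all the pending gates, so it is semi-depth-first.
At height at most 2 the converse holds, because the label of a gate other than the root
differs from that of the root. On the tree $w\vee(z\wedge(x\vee y))$, it is legal to
probe $w$ after finding only $x=0$, and it is illegal to do so after finding only
$x=1$.

We identify an ID $d$ with the point $(p_x)$ of $(0,1)^n$. Let $\delta_x(A,d)$ be the
probability that $A$ probes $x$. Thus $\cost(A,d)=\sum_x\delta_x(A,d)$.

\begin{defi}
The \emph{influence} of a leaf $x$ and the \emph{variance} of the root are
\begin{align*}
I_x(d)&=p_x(1-p_x)\,\prob[x\text{ is pivotal}],\\
V(d)&=\prob[\text{the root is }0]\;\prob[\text{the root is }1].
\end{align*}
An ID is \emph{flat} if all the leaves have the same influence.
\end{defi}

By symmetry, an IID on a balanced tree is flat. For $x$ under $v$, let $I^v_x$ be the
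influence of $x$ in $T_v$. The ratio $I_x/I^v_x$ does not depend on $x$. Hence the
restriction of a flat ID to a subtree is flat.

\begin{lemm} \label{lemm:dir}
A directional semi-depth-first algorithm is depth-first.
\end{lemm}

\begin{proof}
Let $A$ be such an algorithm, with order $<$. In each state, $A$ probes the least open
leaf. Otherwise it would miss that leaf on an extension in which the leaf is pivotal.
Therefore, if the leaves under each node form an interval, then $A$ is depth-first.

Assume they do not. Then there are leaves $y<x<z$ such that $x$ is not under the lowest
common ancestor $g$ of $y$ and $z$. Let $w$ be the lowest common ancestor of $g$ and
$x$. We may assume that $g$ and $w$ have different labels. Indeed, if the labels agree,
the parent of $g$ is strictly below $w$. Take a leaf $y'$ under this parent but not
under $g$. Replace $y$ by $y'$ if $y'<x$, and replace $z$ by $y'$ otherwise.

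By duality, let $g$ be an OR-gate and $w$ an AND-gate. Make neutral all the nodes
hanging off the paths from the root to $x,y,z$. The value of the root is then
$(y\vee z)\wedge x$. Put $y=z=0$ and $x=1$, and consider the state in which $A$ has
made all its probes of leaves less than $x$.

Since $y$ is pivotal, it has been probed. Since $z$ is pivotal and unprobed, $g$ is
open. Changing $z$ to 1 makes $x$ pivotal, so $x$ is open and is probed next. The
highest determined node on the path from $y$ to $g$ has value 0, so its parent is a
pending OR-gate in $T_g$. Hence the probe of $x$ is illegal, a contradiction.
\end{proof}

\section{Results} \label{section:results}

\subsection{All the optimal algorithms}

Inequality \eqref{eq:osss} below and the first paragraph of its proof are from
\cite{OSSS05}. What we add is the characterization of equality.

\begin{theo} \label{theo:class}
Suppose that $d$ is an ID on $T$ and $A$ is an algorithm.
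\begin{enumerate}
\item We have
\begin{equation} \label{eq:osss}
\sum_x \delta_x(A,d)\,I_x(d)\geq V(d),
\end{equation}
with equality if and only if $A$ is semi-depth-first.
\item Suppose that $d$ is flat, with common influence $I$. Then the optimal cost is
$V(d)/I$, and $A$ is optimal if and only if it is semi-depth-first. Moreover, for all
IDs in some neighborhood of $d$, every optimal algorithm is semi-depth-first.
\end{enumerate}
\end{theo}

\begin{proof}
Let $f$ be the Boolean function of $T$. Draw assignments $a$ and $b$ independently from
$d$. Suppose that $A$ probes $x_1,\dots,x_m$ on $a$. For $0\leq t\leq m$, let $u_t$
agree with $a$ on $x_{t+1},\dots,x_m$ and with $b$ elsewhere. Then $f(u_0)=f(a)$ and
$u_m=b$, so $f(u_0)\neq f(u_m)$ has probability $2V(d)$. Condition on the first $t-1$
answers, and suppose that they lead $A$ to probe $x$. Then $u_{t-1}$ has distribution
$d$, and $u_t$ is obtained from it by drawing the value of $x$ afresh. So
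$f(u_{t-1})\neq f(u_t)$ has conditional probability $2I_x(d)$. The expected number of
changes in the sequence $f(u_0),\dots,f(u_m)$ is therefore twice the left-hand side of
\eqref{eq:osss}. This proves the inequality.

Every pair $(a,b)$ has positive probability. Hence the inequality is strict if and only
if some pair produces at least two changes.

Suppose first that $A$ makes an illegal probe $x$, as its $t$-th probe, in a state
$\sigma$. By duality, we may assume that there is a pending OR-gate $g$ whose lowest
common ancestor with $x$ is an AND-gate. Extend $\sigma$ to an assignment $a$ with
$a(x)=1$ in which all the nodes hanging off the paths from the root to $g$ and $x$,
including the children of $g$, are neutral. The root is then the conjunction of $g$ and
$x$, and $f(a)=0$. Let $g'$ be a child of $g$ that is determined in $\sigma$. No leaf
under $g'$ is probed after $\sigma$. Obtain $b$ from $a$ by setting $x$ to 0 and all
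the leaves under $g'$ to 1. Then $f(u_0)=0$, $f(u_{t-1})=1$ and $f(u_t)=0$. Thus there
are two changes.

Conversely, suppose that $(a,b)$ produces at least two changes. By duality, assume
$f(a)=1$. Then $f(u_{t-1})=0$ and $f(u_t)=1$ for some $t$. By monotonicity, $a(x_t)=0$,
and every ancestor of $x_t$ has value 0 under $u_{t-1}$.

Call a node \emph{confirmed} if it is determined with value 1 in the last state of the
run on $a$. The root is confirmed and $x_t$ is not. Let $w$ be the lowest confirmed
ancestor of $x_t$. Then $w$ is an OR-gate, and it has a confirmed child $w'$ such that
$x_t$ is not in $T_{w'}$. Under $u_{t-1}$, the node $w'$ has value 0, because $w$ does.

A confirmed gate of either label that has value 0 under $u_{t-1}$ has a child with the
same two properties. So there is a path of confirmed nodes from $w'$ down to a leaf $z$
with $a(z)=1$ and $u_{t-1}(z)=0$. This leaf is probed, and by the definition of
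$u_{t-1}$ it is one of $x_1,\dots,x_{t-1}$.

Now look at the state just before the probe of $x_t$. There $z$ is determined and $w$
is open. The node $w'$ is undetermined, since its value 1 would determine $w$. The
highest determined node on the path from $z$ to $w'$ has value 1, so its parent is a
pending AND-gate in $T_{w'}$. The lowest common ancestor of this gate and $x_t$ is the
OR-gate $w$. Hence the probe of $x_t$ is illegal. This proves assertion 1.

For flat $d$, the left-hand side of \eqref{eq:osss} is $I\cdot\cost(A,d)$, and
semi-depth-first algorithms exist. This gives the first part of assertion 2. The second
part follows because there are finitely many algorithms and their costs are continuous
in $d$.
\end{proof}

\subsection{The converse of the height 2 theorem}

Fix a flat ID $d$. Given a real number $r_x$ for each leaf, define the \emph{reward} of
an algorithm by
\[
R(A)=\sum_x r_x\,\delta_x(A,d).
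\]

\begin{lemm} \label{lemm:flat}
\begin{enumerate}
\item Every tree has a flat ID.
\item Suppose that $d$ is flat and $r\in\mathbb{R}^n$. Then there are
$\xi\in\mathbb{R}^n$ and $K\in\mathbb{R}$ such that every semi-depth-first algorithm
$A$ satisfies
\begin{equation} \label{eq:first}
\frac{\mathrm{d}}{\mathrm{d}\varepsilon}\cost(A,d+\varepsilon\xi)
\Big|_{\varepsilon=0}=K-R(A).
\end{equation}
If $d$ and $r$ are rational, then rational $\xi$ and $K$ can be found in polynomial
time.
\end{enumerate}
\end{lemm}

\begin{proof}
For a node $v$ other than the root, let $s_v$ be the probability that $v$ is not
neutral. If $v$ is a gate with children numbered $1,\dots,k$, then
$s_v=\prod_j(1-s_j)$. For the root, we define $s_v$ by this formula. For a leaf $x$ of
$T_v$, put
\[
\alpha_v=I^v_x/(1-s_v),\qquad \beta_v=I^v_x/s_v .
\]
If $v$ is itself a leaf, then $\alpha_v=s_v$ and $\beta_v=1-s_v$. If $x$ is under the
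child $j$ of $v$, then $I^v_x=I^j_x\,s_v/(1-s_j)$. Therefore, when the ID is flat on
$T_v$,
\begin{equation} \label{eq:ab}
\beta_v=\alpha_1=\dots=\alpha_k,\qquad
\frac{1}{\alpha_v}=\sum_{j=1}^k\frac{1}{\beta_j}\prod_{l>j}\frac{1}{1-s_l}.
\end{equation}
To get the second formula, divide the telescoping identity
$\frac{1-s_v}{s_v}=\sum_j\frac{s_j}{1-s_j}\prod_{l>j}\frac1{1-s_l}$
by $\beta_v$, and use $s_j/(1-s_j)=\alpha_j/\beta_j$.

1. We show by induction that $T_v$ has a continuous curve of flat IDs, parametrized by
$s_v\in(0,1)$, along which $\alpha_v$ strictly increases and $\beta_v$ strictly
decreases. This is clear for a leaf.

Let $v$ be a gate. On the curve for the child $j$, we have $\alpha_j\leq s_j$, since
by Theorem~\ref{theo:class} the ratio $s_j/\alpha_j$ is the optimal cost of $T_j$. So
$\alpha_j$ maps $(0,1)$ increasingly onto an interval $(0,a_j)$. For
$0<\lambda<\min_j a_j$, take on each $T_j$ the ID with $\alpha_j=\lambda$. Every leaf
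of $T_v$ then has influence $\lambda s_v$, so the resulting ID is flat. As $\lambda$
increases, $s_v$ strictly decreases from 1 to 0. By \eqref{eq:ab}, both $\beta_v$ and
$1/\alpha_v$ strictly increase. This completes the induction.

2. A prime denotes the derivative at $d$ in the direction $\xi$. Consider the $n+1$
linear equations
\begin{equation} \label{eq:system}
(\log I_x)'-\kappa=r_x\quad\text{for all }x,\qquad s_{\mathrm{root}}'=0
\end{equation}
in the $n+1$ unknowns $\xi$ and $\kappa$. We show that the homogeneous system has only
the zero solution.

In a solution of the homogeneous system, neither $I^v_x$ nor $(I^v_x)'$ depends on the
leaf $x$ under $v$. Thus \eqref{eq:ab} holds to first order and may be differentiated.
We claim that $s_v'$, $\alpha_v'$ and $-\beta_v'$ have the same sign, and that $\xi$
vanishes on $T_v$ if this sign is zero. This is clear for a leaf. For a gate, let $e$
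be the sign of $\beta_v'$. By \eqref{eq:ab} and the induction hypothesis, all of
$\alpha_j'$, $s_j'$ and $-\beta_j'$ have sign $e$. So $s_v'$ has sign $-e$ and
$(1/\alpha_v)'$ has sign $e$. The claim follows. At the root it gives $\xi=0$, and then
$\kappa=0$.

Hence \eqref{eq:system} has a solution, and for it $V'=0$. A semi-depth-first $A$
satisfies \eqref{eq:osss} with equality at \emph{every} ID. Differentiate this equality
and divide by the common influence $I$. We obtain
\[
\cost(A,d)'+R(A)+\kappa V(d)/I=0 .
\]
This is \eqref{eq:first} with $K=-\kappa V(d)/I$. For rational $d$, the coefficients of
\eqref{eq:system} are rational and are computed in polynomial time by recursion on the
tree. Gaussian elimination finishes the proof.
\end{proof}

The next proof postpones the rest of a partly evaluated gate, as in Suzuki's example
\cite{Su17}. We do so at a moment when the move is legal.

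\begin{theo} \label{theo:unstable}
Suppose that $T$ has height at least 3 and $d$ is a flat ID on $T$, for example an IID
on a balanced tree. Then there is $\xi\in\mathbb{R}^n$ with the following property. For
all sufficiently small $\varepsilon>0$, no optimal algorithm for $d+\varepsilon\xi$ is
depth-first, and none is directional.
\end{theo}

\begin{proof}
By duality, let the root be an OR-gate. Take an OR-gate $g$ of depth 2, a child $y$ of
$g$, and a child $w$ of the root that is not the parent of $g$. By
Theorem~\ref{theo:class}, all depth-first algorithms on $T_g$ have the same cost $C_g$
under $d$. Define $C_y$ likewise. Evaluating $y$ first shows that $C_y<C_g$. Choose $r$
so that
\[
R(A)=\E[\text{number of probes in }T_y]
-\frac{C_y}{C_g}\,\E[\text{number of probes in }T_g].
\]

Let $B$ be depth-first. If it enters $T_y$ with probability $\pi_y$ and $T_g$ with
probability $\pi_g$, then $R(B)=(\pi_y-\pi_g)C_y\leq 0$.

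Now take a depth-first directional algorithm that begins with $T_y$, and change it as
follows. If $y$ turns out to be 0, evaluate $w$ at once, in depth-first manner. If $w$
is 0 too, resume the original order. Call the new algorithm $A$. While $A$ works in
$T_w$, the only pending gate outside $T_w$ is $g$, which has the label of the root. At
all other times, $A$ probes under all the pending gates. So $A$ is semi-depth-first.

Let $p_w<1$ be the probability that $w$ is 0. On average, $A$ makes $C_y$ probes in
$T_y$ and $C_y+p_w(C_g-C_y)<C_g$ probes in $T_g$. Hence $R(A)>0$.

Take $\xi$ from Lemma~\ref{lemm:flat}. The algorithm $A$ has the same cost at $d$ as
every depth-first algorithm, and a strictly smaller derivative in the direction $\xi$.
So for small $\varepsilon>0$, no optimal algorithm is depth-first. Optimal algorithms
are semi-depth-first by Theorem~\ref{theo:class}, and thus by Lemma~\ref{lemm:dir} none
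is directional.
\end{proof}

\begin{coro} \label{coro:converse}
For an AND-OR tree $T$ of any shape, the following are equivalent.
\begin{enumerate}
\item The height of $T$ is at most 2.
\item Every ID on $T$ has an optimal algorithm that is depth-first.
\item Every ID on $T$ has an optimal algorithm that is directional.
\end{enumerate}
\end{coro}

\begin{proof}
By \cite[Theorem 2]{SSU18} and duality, every ID on a tree of height at most 2 has an
optimal algorithm that is both depth-first and directional. At any greater height,
Lemma~\ref{lemm:flat} provides a flat ID, and Theorem~\ref{theo:unstable} applies.
\end{proof}

On a large complete tree, most perturbations defeat depth-first search.

\begin{coro} \label{coro:random}
For $k\geq 2$ and $0<p<1$, there are $\varepsilon_0>0$ and $c>0$ such that the
following holds whenever $h\geq 3$ and $0<\varepsilon\leq\varepsilon_0$. On the
complete $k$-ary tree of height $h$, choose the $p_x$ independently and uniformly from
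$[p-\varepsilon,p+\varepsilon]$. Then the probability that some depth-first algorithm is
optimal is at most $e^{-cn}$.
\end{coro}

\begin{proof}
First let $h=3$, with either label at the root. Scale the direction $\xi$ in the proof
of Theorem~\ref{theo:unstable} so that it lies in $(-1,1)^{k^3}$. The strict
inequalities between the derivatives persist on a closed ball around $\xi$ inside this
cube. The second-order terms are uniformly bounded on the ball. So, for all small
$\varepsilon$, no depth-first algorithm is optimal with probability at least some
$c_0>0$ that does not depend on $\varepsilon$.

For general $h$, suppose that a depth-first algorithm is optimal. It enters each
subtree of height 3 with positive probability. The optimal cost remaining after that
subtree is evaluated does not depend on how its value was found. So the algorithm must
evaluate the subtree optimally. The $n/k^3$ subtrees have independent parameters, and
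hence the probability in question is at most $(1-c_0)^{n/k^3}$.
\end{proof}

\subsection{A polynomial loss on the complete binary tree}

Let $\psi=(\sqrt5-1)/2$. It satisfies $\psi^2=1-\psi$, and it is the critical
probability of the binary tree \cite{Pe80}. Near this IID, the gain from the move used
above can be repeated on many levels.

\begin{theo} \label{theo:gap}
There is a constant $c>0$ with the following property. Suppose that $T$ is the complete
binary tree of height $h\geq 6$ whose lowest gates are OR-gates, and $n=2^h$. Then
there is an ID with $|p_x-\psi|\leq n^{-1/8}$ for all $x$, under which every
depth-first algorithm costs at least $n^c$ times the optimal cost.
\end{theo}

\begin{proof}
\emph{Step 1: The distribution.}
Put $m=\lfloor h/6\rfloor$ and $\eta=1/600$. Put $\eta_i=\eta$ for
$i=2,5,\dots,3m-1$, and $\eta_i=0$ for all other $i$. We assign the numbers $q=1-s_v$
from the top down, with $s_v$ as in the proof of Lemma~\ref{lemm:flat}. Thus, below the
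root, $q$ is the probability of being neutral. The root gets $\psi$. If a gate of depth
$i$ has $q$, its children get
\[
q_-=e^{-\eta_i}\sqrt{1-q}\quad\text{and}\quad q_+=e^{\eta_i}\sqrt{1-q}.
\]
This is consistent, because $q=1-q_-q_+$.

Let $J=\{q:|\log(q/\psi)|\leq 1/100\}$, which is contained in $[3/5,5/8]$. The map
$q\mapsto\sqrt{1-q}$ fixes $\psi$. In the coordinate $\log q$, its derivative is
$-q/(2(1-q))$, of absolute value at most $5/6$ on $J$. So $q\in J$ implies
$q_\pm\in J$. On the lowest $h-3m\geq h/2$ levels of gates we have $\eta_i=0$. Hence
every leaf satisfies $|\log(p_x/\psi)|\leq(5/6)^{h/2}/100$. Since $(5/6)^4<1/2$, this
gives $|p_x-\psi|\leq n^{-1/8}$.

\emph{Step 2: The best depth-first cost.}
For $q\in J$, apply the construction below a node of depth $i$ that has the number $q$.
Let $D_i(q)$ be the least cost of a depth-first algorithm on this subtree. We show by
downward induction on $i$ that $D_i$ is smooth and
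\[
\lambda_i(q):=\frac{\mathrm{d}\log D_i}{\mathrm{d}\log q}\in[-4/3,\,1]
\qquad(q\in J).
\]
For $i=h$ we have $D_h=1$. Assume the assertion for $i+1$, and write
$D_\pm=D_{i+1}(q_\pm)$. As a function of $\log q$, the logarithm of
$D_{i+1}(q)/(1-q)$ has slope at least $-4/3+3/2=1/6$. Therefore
\begin{equation} \label{eq:ratio}
(1-q_-)D_+\geq e^{\eta_i/3}(1-q_+)D_- .
\end{equation}
So it is best to evaluate the child with $q_-$ first, and $D_i(q)=D_-+q_-D_+$.

The induction hypothesis also gives $e^{-8\eta/3}\leq D_+/D_-\leq e^{2\eta}$. Hence
$q_-D_+/D_-\in[1/2,2/3]$, and the weight $w=q_-D_+/D_i(q)$ lies in $[1/3,2/5]$. Now
\[
\lambda_i(q)=-\frac{q}{2(1-q)}
\bigl\{(1-w)\lambda_{i+1}(q_-)+w\lambda_{i+1}(q_+)+w\bigr\}.
\]
The expression in braces lies in $[-1,7/5]$. Thus $\lambda_i(q)\in[-7/6,5/6]$, which
completes the induction.

\emph{Step 3: The gain on three levels.}
Let $u$ be a gate of depth $3j$ with $j<m$. By duality, assume it is an OR-gate. Its
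two children $v,v'$ have identical subtrees, and so do its four grandchildren. Let
$y_-,y_+$ be the children of a grandchild $g$ under $v$, with numbers $q_\pm$ and best
depth-first costs $D_\pm$. Let $t=1-q_-q_+\in J$ be the probability that $g$ is 1. The
best depth-first costs at $g$, $v$ and $u$ satisfy
\[
D_g=D_-+q_-D_+,\qquad D_v=(1+t)D_g,\qquad
D_u\leq\Bigl(\frac{13}{8}\Bigr)^2\frac53\,D_-<\frac92\,D_- .
\]

A best depth-first algorithm begins with $y_-$. If $y_-=0$, finishing $v$ costs
$\tilde D=D_++(1-q_+)D_g$, and $v$ is 1 with probability $(1-q_+)t$. The untouched
sibling $v'$ costs $D_v$ and is 1 with probability $t^2$. In this situation, evaluate
$v'$ before finishing $v$. The expected saving is
\[
q_-\bigl\{t^2\tilde D-(1-q_+)tD_v\bigr\}
=q_-t\bigl\{(1-q_-)D_+-(1-q_+)D_-\bigr\}.
\]
By \eqref{eq:ratio}, this is at least
$(3/5)^2(3/8)(\eta/3)D_-\geq(\eta/100)D_u$.

The modified algorithm evaluates each subtree of depth $3j+3$ that it enters without
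interruption, and uses only its value. Its cost is a linear combination of the costs of
these subtrees, with nonnegative coefficients. So we can apply the modification
recursively. The optimal cost of $T$ is thus at most $(1-\eta/100)^mD_0(\psi)$. Since
$m\geq h/11$, the theorem follows.
\end{proof}

\subsection{The exact optimal cost near an IID}

In the following proof, semi-depth-first search becomes a discounted bandit problem
with one choice inside each arm, a setting studied by Whittle \cite{Wh80}. Random
outcomes play the universal quantifiers, as in Papadimitriou's games against nature
\cite{Pa85}.

\begin{theo} \label{theo:pspace}
Fix an integer $h\geq 3$ and a rational number $p\in(0,1)$. The following problem is
PSPACE-complete. The input consists of a complete $k$-ary tree of height $h$, rational
probabilities with $|p_x-p|\leq 2^{-n}$ at its $n=k^h$ leaves, and a rational bound,
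all numbers being written in binary. The question is whether the optimal cost is at
most the bound.
\end{theo}

\begin{proof}
The optimal cost can be computed by a recursion of depth $n$ over states. The
denominator of every value divides the product of the denominators of the $p_x$. So the
problem is in PSPACE.

For hardness, we reduce from the truth of a quantified formula
\[
F=Q_mv_m\cdots Q_1v_1\;\varphi,
\]
where $\varphi$ is a nonempty formula in disjunctive normal form. This problem is
PSPACE-complete, by \cite{SM73} and closure of PSPACE under complement.

Let $d$ be the IID with probability $p$. In Steps 1--4 we construct, in polynomial
time, an integer $k$, rational rewards $r_x$ and a rational number $R^*$ such that
\begin{equation} \label{eq:goal}
\max_{A\text{ semi-depth-first}}R(A)\leq R^*,
\quad\text{with equality if and only if $F$ is true.}
\end{equation}
In Steps 1--3 we take $h=3$. Since $p$ is arbitrary, duality lets us assume that the
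root is an OR-gate. We call its children \emph{blocks}, and in these steps we reserve
the word ``gate'' for the OR-gates of depth 2. A gate is 1 with probability
$\pi=1-p^k$.

\emph{Step 1: Trials.}
A pending block forbids exactly the probes outside it. A pending gate forbids exactly
the probes under the other gates of its block. The root forbids nothing. Thus the first
probe in a block \emph{selects} one of its gates. As long as the answers there are 0,
all probes in this block must be under the selected gate, but the algorithm may visit
other blocks in between. After an answer 1, it must finish the block in depth-first
manner.

A \emph{trial} is a probe under a selected gate, together with the evaluation of the
rest of the block if the answer is 1. A semi-depth-first algorithm is precisely one
that performs trials one after another. Put $\rho=1-(1-p)\pi^{k-1}$, so that
$p<\rho<1$. A trial has three outcomes.
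\begin{itemize}
\item With probability $p$, the answer is 0.
\item With probability $\rho-p$, the answer is 1 and the block is 0.
\item With probability $1-\rho$, the block is 1 and the search ends.
\end{itemize}

Let $M_g$ be the largest expected reward of a depth-first evaluation of the conjunction
of the siblings of $g$. The way this conjunction is evaluated affects neither the
outcome of the trial nor the later options. So, when maximizing $R$, we may credit the
trial at a leaf $x$ under $g$ with the \emph{payoff}
\[
\gamma_x=r_x+(1-p)M_g .
\]

We claim that any rational payoffs can be realized by rewards computable in polynomial
time. Fix a block. For each gate $g$, let $\Gamma_g=\sum_i p^{i-1}\gamma_{(i)}$, where
$\gamma_{(1)}\geq\dots\geq\gamma_{(k)}$ are the desired payoffs under $g$. Number the
gates so that $\Gamma_1\geq\dots\geq\Gamma_k$. Define $a_1\geq\dots\geq a_k$ by
\[
(1-\pi^g)(a_g-a_{g+1})=\Gamma_g-\Gamma_{g+1}\quad(1\leq g<k),\qquad
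\sum_{g}\pi^{g-1}a_g=\Gamma_1 .
\]
Put $\tilde M_g=\sum_{i<g}\pi^{i-1}a_i+\sum_{i>g}\pi^{i-2}a_i$. The displayed equations
say that $a_g+\pi\tilde M_g=\Gamma_g$ for all $g$. Set $r_x=\gamma_x-(1-p)\tilde M_g$
for $x$ under $g$. The best reward for evaluating $g$ alone is then
$\Gamma_g-\pi\tilde M_g=a_g$. All gates have the same probability $\pi$, so it is best
to evaluate siblings in decreasing order of $a_i$. Hence $M_g=\tilde M_g$, and the claim
is proved.

Each trial finds the root to be 1 with probability $1-\rho$, whatever the algorithm
does. Replacing this event by a discount, we see that the maximum in \eqref{eq:goal} is
the value of the following game.

\begin{quote}
Put $\theta=p/\rho$. The blocks have independent hidden lifetimes in $\{1,\dots,k\}$,
each exceeding $i$ with probability $\theta^i$ for $i<k$. A block disappears when the
number of its trials reaches its lifetime. At each time $\nu=0,1,\dots$, the player
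tries an unused leaf $x$ of a remaining block and receives $\rho^\nu\gamma_x$. All the
trials of one block must be under the same gate. Play continues until no block remains.
\end{quote}

\emph{Step 2: The payoffs.}
Introduce Boolean variables $Z_1,\dots,Z_{2m}$. Form $\Phi$ from $\varphi$ by replacing
each $v_j$ with $Z_{2j-1}$, and by adding the term $\neg Z_{2j-1}\wedge\neg Z_{2j}$ for
each existential $v_j$. Let $k$ be the maximum of $2m+2$ and the number of terms of
$\Phi$. We use $m+1$ of the blocks, named $B_m,\dots,B_0$. All payoffs not specified
below are 0.

\begin{itemize}
\item For $j\geq 1$, each gate of $B_j$ is tagged with a bit $b$. Both bits occur if
$v_j$ is existential, and only $b=1$ occurs if $v_j$ is universal. The gate has a
\emph{head} leaf with payoff $(j+1)H-b\tau_j$, and a \emph{marker} leaf with payoff
$2m+1-(2j-b)$.
\item Each gate of $B_0$ is tagged with a term $o$ of $\Phi$, and every term occurs.
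The gate has a head leaf with payoff $H$. For each $t=0,\dots,2m$, it has one further
leaf with payoff $2m-t+z_{o,t}$.
\end{itemize}

The numbers $\tau_j$ and $z_{o,t}$ lie in $(0,1)$ and are chosen in Step 3. We take an
integer $H$ with $H\rho^m(1-\rho)>m+k^2(2m+1)$.

An optimal player begins with heads of $B_m,\dots,B_0$, in this order. To see this,
write the part of the total payoff that involves $H$ as
$H\sum_{i=0}^m\sum_{j\geq i}\rho^{\nu_j}$. Here $\nu_j$ is the time at which a head of
$B_j$ is tried, and $\nu_j=\infty$ if none is. The stated order maximizes all the inner
sums at once. A play that departs from it loses at least $\rho^m(1-\rho)$ in one of
them. The rest of the total payoff always lies in $[-m,k^2(2m+1)]$, so it cannot make
up for this loss.

Therefore, for $j=m,\dots,1$, the player chooses a tag $b_j$ and then sees a bit $X_j$,
which is 1 if $B_j$ remains. The $X_j$ are independent, and each is 1 with probability
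$\theta\in(0,1)$. After that, the player chooses a term $o$. Put
\[
Z_{2j-1}=X_jb_j,\qquad Z_{2j}=X_j(1-b_j),\qquad S_t=Z_1+\dots+Z_t\quad(S_0=0).
\]
Thus $Z_t=1$ if and only if a marker with payoff $2m+1-t$ is available.

From time $m+1$ on, it is optimal always to take the largest available payoff. Indeed,
whatever the lifetimes are, this rule collects the largest possible payoffs from each
selected gate, and it collects them in decreasing order. The total from time $m+1$ on
is
\[
\frac{\rho^{m+1}}{1-\rho}\int_0^{2m+1}\bigl(1-\rho^{N(\ell)}\bigr)\,\mathrm{d}\ell,
\]
where $N(\ell)$ counts the trials in this period whose payoff exceeds $\ell$.

Let $L$ be the lifetime of $B_0$, and put $f_i=\E[\rho^{\min(L-1,\,i)}]$. Since
$k\geq 2m+2$, we have $1=f_0>f_1>\dots>f_{2m+1}>0$. Consider $\ell$ in the interval
$(2m-t,2m+1-t)$. The markers contribute $S_t$ to $N(\ell)$. The block $B_0$ contributes
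$\min(L-1,t+1)$ on a part of length $z_{o,t}$, and $\min(L-1,t)$ on the rest. The
lifetime $L$ is independent of $Z$ and $o$. So, given $Z$ and $o$, the expected total
from time $m+1$ on is
\begin{equation} \label{eq:tail}
\frac{\rho^{m+1}}{1-\rho}\Bigl[2m+1-\sum_{t=0}^{2m}\rho^{S_t}
\bigl\{z_{o,t}f_{t+1}+(1-z_{o,t})f_t\bigr\}\Bigr].
\end{equation}

\emph{Step 3: Encoding the formula.}
Give the literal $\neg Z_t$ the penalty $\rho^{S_{t-1}}-\rho^{S_t}$, and give the
literal $Z_t$ the penalty $\rho^{S_t}-\rho\cdot\rho^{S_{t-1}}$. In both cases, the
penalty is zero if the literal is true and positive otherwise. Let $P_o(Z)$ be the sum
of the penalties of the literals of $o$. Collecting terms, write
$P_o(Z)=\sum_t y_{o,t}\rho^{S_t}$ with rational constants $y_{o,t}$.

Put $\bar f_t=(f_t+f_{t+1})/2$. Choose a rational $\omega>0$ with
$\omega|y_{o,t}|<(f_t-f_{t+1})/2$ for all $o$ and $t$. Define $z_{o,t}\in(0,1)$ by
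\[
z_{o,t}f_{t+1}+(1-z_{o,t})f_t=\bar f_t+\omega y_{o,t}.
\]
The sum in \eqref{eq:tail} becomes $\sum_t\bar f_t\rho^{S_t}+\omega P_o(Z)$.

Put $\mu=1-\theta+\theta\rho$. We have $S_{2j}=X_1+\dots+X_j$ and
$S_{2j-1}=S_{2j-2}+X_jb_j$. The bit $b_j$ is chosen before $X_j,\dots,X_1$ are seen.
Hence
\[
\E[\rho^{S_{2j}}]=\mu^j,\qquad
\E[\rho^{S_{2j-1}}]=\mu^{j-1}\bigl\{1-(1-\rho)\theta\,\E[b_j]\bigr\}.
\]
Apart from the penalty, the choice of $b_j$ therefore adds
$\rho^{m+1}\bar f_{2j-1}\theta\mu^{j-1}\E[b_j]$ to the expectation of \eqref{eq:tail}.
Through the head of $B_j$, it subtracts $\rho^{m-j}\tau_j\E[b_j]$. We cancel the two by
setting
\[
\tau_j=\rho^{j+1}\bar f_{2j-1}\theta\mu^{j-1}\in(0,1).
\]
The expected total payoff is now
\[
R^*-\frac{\omega\rho^{m+1}}{1-\rho}\,\E[P_o(Z)],
\]
where
\[
R^*=H\sum_{j=0}^m(j+1)\rho^{m-j}
+\frac{\rho^{m+1}}{1-\rho}\Bigl[2m+1-\sum_{t=0}^{2m}\bar f_t\,
\mu^{\lfloor t/2\rfloor}\Bigr].
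\]

The term $o$ is chosen after $Z$ is known. So the value is at most $R^*$, and it equals
$R^*$ if and only if the player can make $\Phi(Z)$ true for every outcome of the $X_j$.

Suppose $F$ is true. The player follows a winning strategy for $F$, reading $X_j$ as
the value of a universal $v_j$ and playing the value of an existential $v_j$ as $b_j$.
If $X_j=0$ for some existential $v_j$, an added term is true. Otherwise
$Z_{2j-1}=v_j$ for all $j$, and a term of $\varphi$ is true. Conversely, suppose the
player can always make $\Phi$ true. Restrict attention to the outcomes with $X_j=1$ for
all existential $v_j$. There the added terms are false, so we obtain a winning strategy
for $F$. This proves \eqref{eq:goal} for $h=3$. All the numbers used have polynomial
length.

\emph{Step 4: Greater heights.}
Add a constant to all the $r_x$ to make them nonnegative. By Theorem~\ref{theo:class},
this adds the same computable amount to the reward of every semi-depth-first algorithm,
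and we adjust $R^*$ accordingly. Place these rewards on one subtree $U$ of height 3 in
the complete $k$-ary tree of height $h$, and put $r_x=0$ elsewhere.

The maximum reward does not change. A semi-depth-first algorithm on $U$ extends to the
whole tree: run it first, and then continue in depth-first manner. Conversely, once the
values outside $U$ are fixed, a semi-depth-first algorithm on the whole tree induces a
decision tree on $U$ that makes only legal probes but may stop early. By the
description in Step 1, it can be completed with legal probes. This does not decrease
its reward.

\emph{Step 5: From rewards to probabilities.}
Let $D$ be the denominator of $p$. Every $\delta_x(A,d)$ is an integer multiple of
$D^{-n}$. So we can compute a rational $\Delta>0$ such that the maximum in
\eqref{eq:goal} is at most $R^*-\Delta$ when $F$ is false. Also, let $C=V(d)/I$ be the
optimal cost at $d$. An algorithm that is not semi-depth-first costs at least
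$C+D^{-n}$ there.

Compute $\xi$ and $K$ by Lemma~\ref{lemm:flat}, and put $W=1+\sum_x|\xi_x|$. For each
$A$, the cost is a multilinear function on $[0,1]^n$ with values in $[0,n]$. Its first
and second partial derivatives are thus bounded in absolute value by $n$ and $2n$.
Hence moving from $d$ to $d+\varepsilon\xi$ changes the cost by at most
$nW\varepsilon$, and the error of the first-order approximation is at most
$nW^2\varepsilon^2$. Choose a rational $\varepsilon>0$ of polynomial length with
\[
W\varepsilon<\min\{2^{-n},p,1-p\},\qquad
2nW\varepsilon<D^{-n},\qquad 2nW^2\varepsilon<\Delta .
\]
By the first condition, $d+\varepsilon\xi$ is an admissible input. By the second, its
optimal algorithms are semi-depth-first. By the third and \eqref{eq:first}, its optimal
cost differs from $C+\varepsilon(K-\max R)$ by less than $\varepsilon\Delta/2$.
Therefore the optimal cost is at most $C+\varepsilon(K-R^*+\Delta/2)$ if and only if
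$F$ is true.
\end{proof}

\section{Concluding remarks} \label{section:summary}

\subsection{What changes at height 3}

At a flat ID, all semi-depth-first algorithms tie, and by Lemma~\ref{lemm:flat} a
perturbation can rank them by any reward we like. Stability therefore depends on which
algorithms take part in the tie.

To leave a pending gate legally, an algorithm must pass through a proper ancestor with
the same label. At height 2 no gate has such an ancestor, so the tie is among
depth-first algorithms only. At height 3 the root is such an ancestor of every gate of
depth 2. The tie then includes all the schedules of trials in the proof of
Theorem~\ref{theo:pspace}, and choosing the best of them is as hard as evaluating a
quantified formula.

\subsection{Summary and open questions}

Suppose that $T$ is balanced and has height at least 3. Let $\mathcal{D}$ be a class of
IDs of the kind sought in \cite{SSU18}, that is, one in which every ID has a
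depth-first directional optimal algorithm. We have shown the following.

\begin{enumerate}
\item (Theorem~\ref{theo:unstable}) No IID is an interior point of $\mathcal{D}$.
\item (Corollary~\ref{coro:random}) For complete trees of fixed branching,
$\mathcal{D}$ fills an exponentially small fraction of each small cube around a fixed
IID.
\item (Theorem~\ref{theo:class}) If we ask only for a semi-depth-first optimal
algorithm, then an open set containing all the IIDs qualifies.
\end{enumerate}

Our bounds leave several questions. The neighborhood in Theorem~\ref{theo:class} is
obtained by continuity and depends on the tree; we do not know its true size. The
exponent $c$ given by the proof of Theorem~\ref{theo:gap} is very small; we do not know
the best exponent, or whether directional algorithms suffer a similar loss. Finally,
Theorem~\ref{theo:pspace} concerns the exact cost and uses unbounded branching. It would
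be interesting to know whether it has a counterpart for complete binary trees of
growing height.

\end{document}
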